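# The Optimally Recoupled Accelerated JKO Scheme Has No Uniform Convergence Rate in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Iyadomi and Wang [3] introduced a Nesterov-type Jordan–Kinderlehrer–Otto (JKO) scheme that recouples its momentum measure optimally at every step. For functionals convex along generalized geodesics, they state an objective gap of $O(R^2/(\gamma t^2))$, where $R$ is the initial distance to a minimizer and $\gamma$ is the step size. We show that this bound is true on the line and false in every dimension $d\ge2$, where the worst-case gap is $\Theta(R^2/\gamma)$ at every iteration. For each horizon $N$ we construct a nonsmooth functional, depending on $N$, on which the gap stays above $c_dR^2/\gamma$ for $N$ steps while the iterates move away from the given minimizer. The scheme therefore loses even the $O(R^2/(\gamma t))$ guarantee of JKO without momentum. We also prove a replacement guarantee: whenever the scheme is well defined, its gap is $O(\gamma^{-1}(R^2/t^2+\sigma^2/t))$, where $\sigma^2$ is the variance of the minimizer. The $1/t$ decay cannot be improved uniformly in the dimension, even when $\sigma\le R$.

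## 1 Introduction

The JKO scheme [9] is the proximal point method of Wasserstein space. For objectives convex along generalized geodesics, $t$ steps of size $\gamma$ leave a gap of at most $R^2/(2\gamma t)$, where $R$ is the initial distance to a minimizer [1, 15]. In Hilbert space, momentum improves this to $O(R^2/(\gamma t^2))$ [7]. Chang, Iyadomi and Wang [3] transfer the momentum recursion to measures. They keep an iterate $x_t$ and a momentum measure $z_t$, join the two by optimal transport, and take a JKO step from an intermediate point. Their Theorem 8 states
$$G(x_t)-G(\rho^*)\le \frac{9\,W_2^2(x_0,\rho^*)}{2\gamma(t+2)^2},\tag{1}$$
together with a uniform bound on $W_2(z_t,\rho^*)$.

We ask for the best guarantee that this scheme admits. The proof of (1) applies a convexity inequality to a coupling that need not be optimal, which the hypothesis does not allow (Remark 2). This alone leaves open that (1), or some slower rate, holds by another argument. We show that for $d\ge2$ no bound in terms of $R,\gamma,d,t$ tends to zero as $t\to\infty$.

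The cause is the recoupling. It can turn the outward horizontal momentum of a tilted ellipse into inward momentum. The proximal steps can then push the ellipse toward a much wider target indefinitely without the ellipse growing.

**Our Contributions.** All results concern the scheme of [3] with exact steps, under the convexity assumption of [3].

- **No uniform rate (Section 4.1).** For each $d\ge2$ and each horizon $N$, some objective keeps the gap above $c_dR^2/\gamma$ for all $t\le N$. The distance to the given minimizer grows almost linearly during this time.
- **Upper bounds (Section 4.2).** The gap never exceeds $R^2/(4\gamma)$, so the lower bound has the exact order. For a fixed objective the gap is $O(1/t)$, with a constant involving the variance of the minimizer. For $d=1$, (1) holds.
- **No acceleration under bounded variance (Section 4.2).** In dimension $O(N)$, the gap after $N$ steps can be of order $R^2/(\gamma N)$ even when that variance is at most $R^2$.

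## 2 Related Works

**Acceleration over Probability Measures.** Accelerated rates are known in continuous time [4] and for smooth objectives with a convex Hilbert-space lift [16]. Ushiyama et al. [18] and Nylöf et al. [14] obtain $O(1/t^2)$ for composite objectives that include entropy. Their proximal steps act on transport maps from one fixed reference measure, so our examples do not affect their results. Ushiyama et al. also point out that convexity along generalized geodesics does not make the lift convex, which blocks the direct Euclidean proof. Lee and Nitanda [10] study the small-step limit of a JKO scheme whose momentum is carried by particles. We know of no earlier counterexample to (1).

**Notions of Convexity.** For $d\ge2$, continuous geodesically convex functionals are convex along all couplings [2]. The proof in [3] is sound for such functionals, so a counterexample needs a discontinuous ingredient. Ours is the maximal density, whose convexity property comes from McCann's determinant argument [12].

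**Lower Bounds and Counterexamples.** Negative curvature obstructs acceleration for general first-order methods [8, 5]. Our results concern one method in a nonnegatively curved space, and are closer to the cycling examples for the heavy-ball method [11, 6]. We borrow two standard devices: interpolating a prescribed trajectory by a maximum of supporting functions [17], and using a fresh coordinate at each step [13].

## 3 Preliminaries

### 3.1 Notation

Let $\mathcal P_2$ be the probability measures on $\mathbb R^d$ with finite second moment, and $\mathcal P_2^r$ those with a density. For $\mu\in\mathcal P_2^r$, $T_\mu^\nu$ is the optimal map from $\mu$ to $\nu$. The closed unit ball is $B$, and matrix norms are operator norms. We call the first coordinate *horizontal* and the others *vertical*.

### 3.2 Convexity Along Generalized Geodesics

**Assumption 1** ([3, Assumption 5]). *The functional $G:\mathcal P_2\to(-\infty,\infty]$ is proper and lower semicontinuous, and $\mathrm{Dom}(G)\subset\mathcal P_2^r$. For all $\nu\in\mathcal P_2^r$, $\mu_0,\mu_1\in\mathcal P_2$ and $s\in[0,1]$,*
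$$G\big(((1-s)T_\nu^{\mu_0}+sT_\nu^{\mu_1})_\#\nu\big)\le(1-s)G(\mu_0)+sG(\mu_1).$$

A functional is *totally convex* if it is convex along the linear interpolation of every coupling. Potential energies $\int V\,d\rho$ with $V$ convex are examples.

**Remark 2** (The invalid step). Remark 4 of [3] extends the subgradient inequality
$$G(\mu_1)\ge G(\mu_0)+\langle g\circ S_0,S_1-S_0\rangle_\nu,\qquad g\in\partial_{W_2}G(\mu_0),$$
to arbitrary maps $S_i$ pushing $\nu$ to $\mu_i$. Take $G=\mathrm{KL}(\cdot\,\|\,\mathcal N(0,2I))$, $\nu=\mu_0=\mu_1=\mathcal N(0,I)$, $S_0=\mathrm{Id}$ and $S_1=-\mathrm{Id}$. Then $g=-\mathrm{Id}/2$, and the inequality reads $0\ge d$.

### 3.3 The Accelerated JKO Scheme

Algorithm 1 of [3] starts from $x_0=z_0$, sets $\alpha_t=3/(t+3)$, and iterates
$$
\begin{aligned}
&\mathsf X_t=T_{z_t}^{x_t},\qquad \mathsf Y_t=(1-\alpha_t)\mathsf X_t+\alpha_t\mathrm{Id},\qquad y_t=(\mathsf Y_t)_\#z_t,\\
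&x_{t+1}=\arg\min_\rho\Big\{G(\rho)+\tfrac1{2\gamma}W_2^2(\rho,y_t)\Big\},\qquad \mathsf X_t^+=T_{y_t}^{x_{t+1}}\circ\mathsf Y_t,\\
&\mathsf Z_t^+=\mathrm{Id}+\alpha_t^{-1}(\mathsf X_t^+-\mathsf Y_t),\qquad z_{t+1}=(\mathsf Z_t^+)_\#z_t .
\end{aligned}\tag{2}
$$
A run is *well defined* if the minimizers exist and the measures $z_t,y_t$ have densities, so that these maps exist.

### 3.4 Ellipsoids and Alignment

Let $U(u,X)$ be the law of $u+X\zeta$, with $\zeta$ uniform on $B$. Invertible matrices $X,Z$ are *aligned* if $X^\top Z$, equivalently $ZX^{-1}$, is symmetric positive definite. In that case $u+X\zeta\mapsto\bar u+Z\zeta$ is an optimal map.

By polar decomposition, for invertible $X,Z$ there is a unique orthogonal $O$ such that $[Z]_X:=ZO$ is aligned with $X$. Replacing $Z$ by $[Z]_X$ leaves $U(\bar u,Z)$ unchanged. This replacement is the recoupling in (2).

**Definition 3.** *Write $\alpha=\alpha_{t-1}$. A* center sequence *with pushes $p_t$ satisfies*
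$$\bar u_t=\bar u_{t-1}+p_t/\alpha,\qquad u_t=(1-\alpha)u_{t-1}+\alpha\bar u_t.\tag{3}$$
*A* shape sequence *with symmetric compressions $A_t\succeq0$ and pressures $\pi_t\ge0$ consists of aligned pairs $(X_t,Z_t)$ such that $X_t$ is aligned with $Y=(1-\alpha)X_{t-1}+\alpha Z_{t-1}$ and*
$$Y-X_t=A_tX_t-\pi_tX_t^{-\top},\qquad \alpha Z_t=[X_t-(1-\alpha)X_{t-1}]_{X_t}.\tag{4}$$

Equation (4) is preserved by the scaling $(X,Z,A,\pi)\mapsto(LX,LZ,A,L^2\pi)$. Pushes and compressions will come from convex potentials. Pressures will come from the functional
$$\mathcal S(\rho)=(|B|\,\|\rho\|_\infty)^{-1/d},$$
which we set to zero when $\rho$ has no bounded density. A *block matrix* is one of the form $X'\oplus\beta I_{d-2}$, with $X'$ of size $2\times2$.

## 4 Main Results

Appendix A develops the construction tools. Appendices B and C prove the lower and upper bounds.

### 4.1 Absence of a Uniform Rate

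The key lemma keeps an ellipsoid bounded under persistent pressure, with no horizontal compression.

**Lemma 4** (Trapped ellipsoid). *There are an integer $n$ and a constant $C_0\ge1$ with the following property. For every $d\ge2$ and $H\ge1$ there are $\varepsilon,c_1>0$ and a block matrix $E$ with $\det E=H\varepsilon$. Whenever $X_T,Z_T$ are aligned block matrices with*
$$\alpha_T\le c_1,\qquad \|X_T-E\|+\alpha_T\|Z_T\|\le c_1,$$
*they can be continued as a shape sequence satisfying, for all $t>T$:*

1. *$A_te_1=0$, and $\|X_t\|,\ \alpha_t\|Z_t\|,\ \|A_t\|,\ \pi_t,\ 1/\pi_t$ are at most $1/c_1$;*
2. *$0<\det X_t\le C_0\varepsilon$;*
3. *$\det X_t\ge\varepsilon$ and $\det Z_t\ge\varepsilon$ whenever $n$ divides $t-T$.*

The proof, in Appendix A.3, exhibits an explicit cycle of controls.

**Theorem 5** (No uniform rate). *For every $d\ge2$ and $\kappa>0$ there is $c=c(d,\kappa)>0$ such that the following holds. For all $N\ge1$ and $\gamma,R>0$, there are a functional $G$ satisfying Assumption 1, a minimizer $\rho^*$, and $x_0\in\mathrm{Dom}(G)$ with $W_2(x_0,\rho^*)=R$, such that the first $N$ steps of (2) are well defined and unique, and for $1\le t\le N$,*
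$$G(x_t)-G(\rho^*)\ge c\,\frac{R^2}{\gamma},\qquad \min\{W_2(x_t,\rho^*),W_2(z_t,\rho^*)\}\ge cR\,t^{1-\kappa}.$$

The proof is in Appendix B.1. The minimizer is uniform on a finite union of ellipsoids, and $x_0$ differs from it by the translation of one ball. A trapped ellipsoid sustains the gap for a long time. Meanwhile a larger ellipsoid is slowly contracted away from its optimal shape. It is then trapped in turn and sustains the gap for longer, and the relay continues up to time $N$.

### 4.2 Guarantees That Remain Valid

**Theorem 6** (Upper bounds). *Let $G$ satisfy Assumption 1 and have a minimizer $\rho^*$ with variance $\sigma^2=\min_u\int|\xi-u|^2d\rho^*(\xi)$. Along any well-defined run of (2) with $W_2(x_0,\rho^*)\le R$, for $t\ge1$,*
$$G(x_t)-G(\rho^*)\le\frac1\gamma\min\Big\{\frac{R^2}{4},\ \frac{9R^2}{(t+2)^2}+\frac{9\sigma^2}{2(t+2)}\Big\},$$
*and both $W_2(x_t,\rho^*)$ and $W_2(z_t,\rho^*)$ are at most $3Rt$. If $d=1$, then (1) holds.*

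Thus both estimates in Theorem 5 are optimal, up to constants and the loss $t^{-\kappa}$. The dependence of $G$ on $N$ in that theorem is also necessary, since the gap tends to zero for each fixed objective. Our last result shows that bounding the variance does not restore acceleration.

**Theorem 7** (Bounded variance). *There is an absolute $c>0$ such that the following holds for all $N\ge1$ and $\gamma,R>0$, in dimension $d=2N+4$. There are $G$ satisfying Assumption 1, a minimizer $\rho^*$ of variance at most $R^2$, and $x_0$ with $W_2(x_0,\rho^*)\le R$, such that the first $N$ steps of (2) are well defined and*
$$G(x_N)-G(\rho^*)\ge \frac{cR^2}{\gamma N}.$$

| Setting, under Assumption 1 | Worst-case gap of (2) at step $t$ |
|---|---|
| $d=1$ | $O(R^2/(\gamma t^2))$ |
| Variance at most $R^2$, worst case over $d$ | $\Theta(R^2/(\gamma t))$ |
| Any fixed $d\ge2$, unrestricted variance | $\Theta(R^2/\gamma)$ |

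## 5 Conclusion

In dimension at least two, momentum with optimal recoupling has a worse distance-based guarantee than JKO without momentum. It still converges in value on every fixed objective for which it is well defined and a minimizer exists.

**Limitations and future work.** Our objectives are nonsmooth worst-case constructions, and the lower-bound constants are very small. We do not decide whether (1) holds for relative entropy with a log-concave target, or whether Theorem 7 holds in a fixed dimension. The results do not concern the Sobolev algorithm of [3], or the implementation in its Appendix C.1, which keeps particle labels and does not recouple.

## A Tools for the Constructions

Replacing $G$ by $\gamma G$, we take $\gamma=1$ in all proofs. Dilating space by $L$ and multiplying $G$ by $L^2$ preserves (2), so any one value of $R$ suffices. We may also use measures of any fixed total mass $m$. Indeed, $\rho\mapsto m^{-1}(\sqrt m\,\mathrm{Id})_\#\rho$ preserves $W_2$, generalized geodesics and (2).

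### A.1 Realizing a Prescribed Trajectory

Consider finitely many *clusters* $i$ of masses $m_i$. Each has a center sequence and a shape sequence for $0\le t\le N$, with $\bar u_{0,i}=u_{0,i}$ and $Z_{0,i}=X_{0,i}$. Put
$$x_t=\sum_im_iU(u_{t,i},X_{t,i}),\qquad z_t=\sum_im_iU(\bar u_{t,i},Z_{t,i}).$$
We impose three conditions.

- **(R1)** There is only one cluster, or all ellipsoids of cluster $i$ lie within distance $r$ of $\Lambda ie_1$, where $\Lambda>4r$.
- **(R2)** At each time $t\ge1$, at most one cluster has positive pressure, and that cluster has maximal density in $x_t$.
- **(R3)** Define $g_t(u_{t,i}+X_{t,i}\zeta)=A_{t,i}X_{t,i}\zeta-p_{t,i}$ for $\zeta\in B$. There is a continuous, totally convex $\mathcal V_t$ such that, for every $\rho$ and every coupling $\Gamma$ of $x_t$ and $\rho$,
$$\mathcal V_t(\rho)-\mathcal V_t(x_t)\ge\int\langle g_t(\xi),\xi'-\xi\rangle\,d\Gamma(\xi,\xi').$$

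Set $\tau_t=\frac d{d+2}\sum_im_i\pi_{t,i}$ and
$$F_t(\rho)=\mathcal V_t(\rho)-\mathcal V_t(x_t)+\tau_t\Big(1-\frac{\mathcal S(\rho)}{\mathcal S(x_t)}\Big).\tag{5}$$

**Lemma 8** (Realization). *Assume (R1)–(R3). Suppose that $\rho^*$ has a bounded density and that numbers $f_t\ge0$ satisfy*
$$F_t(x_s)\le f_s-f_t,\qquad F_t(\rho^*)\le-f_t\qquad(1\le s,t\le N).\tag{6}$$
*Let $K$ bound the densities of $\rho^*,x_0,\dots,x_N$. Define $G=\max\{0,\max_t(f_t+F_t)\}$ on $\{\|\rho\|_\infty\le K\}$, and $G=\infty$ elsewhere. Then $G$ satisfies Assumption 1, $G(\rho^*)=\min G=0$, and $G(x_t)=f_t$. Moreover, $(x_t,z_t)_{t\le N}$ is the unique run of (2).*

*Proof.* We use the Jacobian identity [12, Theorem 4.4]: an optimal map $T$ between densities $\nu$ and $\rho$ satisfies $\nu=\rho(T)\det\nabla T$, $\nu$-a.e. Here $\nabla T\succeq0$ is the Alexandrov Hessian of the convex potential.

**Step 1 (convexity).** The norm $\|\cdot\|_\infty$ is lower semicontinuous, so $\mathcal S$ is upper semicontinuous. Let $T_0,T_1$ be optimal maps from $\nu$ to bounded densities $\rho_0,\rho_1$, and put $T_s=(1-s)T_0+sT_1$. The measure $(T_s)_\#\nu$ has a density, because $\int\rho^2$ is convex along generalized geodesics [1, Proposition 9.3.9]. Concavity of $\det^{1/d}$ on positive semidefinite matrices gives
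$$(\det\nabla T_s)^{1/d}\ge(|B|\nu)^{1/d}\big((1-s)\mathcal S(\rho_0)+s\mathcal S(\rho_1)\big).$$
By the Jacobian identity, $\mathcal S$ is concave along this curve. Hence $G$ satisfies Assumption 1. Its stated values follow from (6) and $F_t(x_t)=0$.

**Step 2 (optimal plans preserve clusters).** Under (R1), a plan that moves mass between clusters must cross some gap between neighboring clusters in both directions. Its support then contains $(\xi,\xi')$ and $(\eta,\eta')$ with
$$\langle\xi-\eta,\xi'-\eta'\rangle\le-(\Lambda-2r)^2+4r^2<0.$$
This contradicts the monotonicity of optimal plans. So the optimal maps act clusterwise, by the affine maps of Section 3.4. In particular, if the run has reached $(x_{t-1},z_{t-1})$, then
$$y:=y_{t-1}=\sum_im_iU(u_{t,i}-p_{t,i},Y_i),$$
with $Y_i$ as in Definition 3.

**Step 3 (pressure).** Let $T=T_y^{x_t}$ and $T'=T_y^\rho$, where $\rho$ has a bounded density. Consider the cluster under pressure, if there is one, and drop its indices. By (R2), $\mathcal S(x_t)^d=|\det X|/m$. The Jacobian identity and the arithmetic–geometric mean inequality give
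$$\operatorname{tr}(YX^{-1}\nabla T')\ge d\,\mathcal S(\rho)/\mathcal S(x_t)$$
almost everywhere on this cluster of $y$.

Integrate by parts against $(a^2-|\zeta|^2)_+/2$ and let $a\uparrow1$. The singular part of the Hessian of a convex function is positive semidefinite, and $\mathbb E(1-|\zeta|^2)/2=1/(d+2)$. Therefore
$$\mathbb E\langle X^{-\top}\zeta,\,T'(u-p+Y\zeta)\rangle\ge\frac d{d+2}\,\frac{\mathcal S(\rho)}{\mathcal S(x_t)},$$
with equality for $T'=T$.

**Step 4 (the proximal step).** Combining Step 3 with (R3) and (4) yields $F_t(\rho)\ge\langle\mathrm{Id}-T,T'-T\rangle_y$. Since $G\ge G(x_t)+F_t$,
$$G(\rho)+\tfrac12W_2^2(\rho,y)\ge G(x_t)+\tfrac12W_2^2(x_t,y)+\tfrac12\|T'-T\|_y^2.$$
So $x_t$ is the unique proximal point. By (3) and (4), the last line of (2) produces $z_t$. ∎

### A.2 A Euclidean Trajectory with Slack

The next lemma satisfies the first inequality of (6) with room to spare, using only translations. We call this trajectory the *clock*. For $t\ge1$ and $s\ge0$, put
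$$\vartheta(s,t)=\min\{|s-t|/t,\,1\},\qquad \Delta(s,t)=t^{-\kappa}\vartheta(s,t).$$

**Lemma 9** (Clock). *Let $\kappa\in[-1,1]$ and $N\ge1$. There are a center sequence in $\mathbb R^{N+2}$ with $u_0=\bar u_0=0$, and numbers $0\le\Phi_t\le C\sum_{r=1}^Nr^{-1-\kappa}$, such that for $1\le t\le N$ and $0\le s\le N$,*
$$\langle p_t,u_t-u_s\rangle\le\Phi_s-\Phi_t-\Delta(s,t),\qquad |u_t|,|\bar u_t|\ge ct^{1-\kappa/2}.$$
*The constants $c,C>0$ are absolute.*

*Proof.* By (3), the velocities $v_r=u_r-u_{r-1}$ satisfy $v_1=p_1$ and $v_r=\frac{r-2}{r+2}v_{r-1}+p_r$. Thus
$$v_r=\sum_{t\le r}\beta_{t,r}p_t,\qquad \beta_{t,r}=\prod_{l=t+1}^r\frac{l-2}{l+2}\in[0,1].$$
We have $\beta_{t,r}\ge1-4(r-t)/(t+3)$. Also $\beta_{t,r}\asymp(t/r)^4$ for $2\le t\le r$, and $\beta_{1,r}=0$ for $r\ge2$.

In a basis $e_0,\dots,e_{N+1}$, take
$$p_t=b_te_0+a_te_t+a_{t+1}e_{t+1},\qquad b_t=t^{-1-\kappa/2},\qquad a_t=(\eta t^{-1-\kappa})^{1/2},$$
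with $\eta>0$ a small absolute constant. Both scalar sequences are nonincreasing. We have $\omega_r:=\langle v_r,e_0\rangle\asymp r^{-\kappa/2}$, which gives the lower bound on $|u_t|$. The same bound holds for $\bar u_t$, whose $e_0$-coordinate is at least that of $u_t$.

For $r\le t$, inspection of the coordinates gives
$$\langle p_t,v_r\rangle\le b_r\omega_r+3a_r^2.$$
For $r>t$, we claim that
$$\langle p_t,v_r\rangle\ge b_r\omega_r+\tfrac72a_r^2.$$
If $r\le1.01t$, then $t\ge100$ and $\beta_{t-1,r}\ge7/8$. The coordinates $e_t,e_{t+1}$ then contribute at least $4\beta_{t-1,r}a_r^2$, as required. If $r>1.01t$, then $(b_t-b_r)\omega_r\ge(\sqrt{1.01}-1)b_r\omega_r\ge\frac72a_r^2$ for small $\eta$.

Set $\Phi_t=\sum_{r=t+1}^N(b_r\omega_r+\frac{13}4a_r^2)$ and sum these inequalities over $\min(s,t)<r\le\max(s,t)$. The slack is $\frac14\sum a_r^2\ge\frac\eta{16}\Delta(s,t)$. Multiplying the pushes by $4/\sqrt\eta$ and $\Phi$ by $16/\eta$ completes the proof. ∎

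### A.3 Proof of Lemma 4: Trapped Ellipsoid

We first take $d=2$.

**Step 1 (exact steps).** Write the rows of a matrix as complex numbers $X^{\rm h},X^{\rm v}$, and put
$$\det X=\operatorname{Im}(\overline{X^{\rm h}}X^{\rm v}),\qquad (X|M)=\overline{X^{\rm h}}M^{\rm h}+\overline{X^{\rm v}}M^{\rm v}.$$
If $\det X>0$, then $M$ is aligned with $X$ exactly when $\det M>0$ and $(X|M)$ is real and positive. To form $[M]_X$, one conjugates both rows if $\det M<0$, and then multiplies them by the unit complex number that makes $(X|M)$ positive.

Given $Y$ with $\det Y>0$ and controls $\mu\in(0,1]$, $\lambda>0$, define the next shape by
$$X_+^{\rm v}=\mu(Y^{\rm v}+i\lambda Y^{\rm h}),\qquad X_+^{\rm h}=Y^{\rm h}-i\lambda X_+^{\rm v}.$$
Direct computation gives
$$\det X_+=\mu(\det Y+\lambda|Y^{\rm h}|^2)+\lambda|X_+^{\rm v}|^2,\qquad (X_+|Y)=|Y^{\rm h}|^2+|X_+^{\rm v}|^2/\mu.\tag{7}$$
So $X_+$ is aligned with $Y$. The rows of $(\det X)X^{-\top}$ are $-iX^{\rm v}$ and $iX^{\rm h}$. Hence the first equation of (4) holds with
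$$A=\operatorname{diag}(0,\ \mu^{-1}-1+\lambda^2),\qquad\pi=\lambda\det X_+.\tag{8}$$

**Step 2 (a limiting system).** Describe the state by $(r,a,w,b)\in\mathbb C^4$, where
$$X_t=(1+\varepsilon^2r,\ \varepsilon a),\qquad \alpha_tZ_t=(\varepsilon^2w,\ \varepsilon b),$$
and suppose that $\alpha_t\le\varepsilon^3$. We use two kinds of step. *Squeeze*$(\mu)$ takes $\lambda=\varepsilon^3$. *Flatten*$(k)$ takes $\lambda=1$ and $\mu=k\varepsilon^2$.

Note that $\alpha_{t+1}/\alpha_t=1+O(\varepsilon^3)$. Before realignment, and up to $O(\varepsilon)$ errors on bounded sets, the two steps send $(r,a,w,b)$ to
$$
\begin{aligned}
\text{Squeeze}(\mu):&\quad(r+w,\ \ \mu(a+b),\ \ w,\ \ \mu(a+b)-a),\\
\text{Flatten}(k):&\quad(r+w+k,\ \ 0,\ \ w+k,\ \ -a).
\end{aligned}
$$
In the limit $\varepsilon\to0$, realignment conjugates $(w,b)$ if $\operatorname{Im}(\bar wb)<0$, and then rotates $(w,b)$ to make $w+\bar ab$ positive. Call it *nondegenerate* if both of these quantities are nonzero. Near a nondegenerate step, the exact step converges uniformly to the limiting one. In the limiting system, Squeeze$(1)$ applied to an aligned state adds $(w,b)$ to $(r,a)$ and leaves $(w,b)$ unchanged.

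**Step 3 (the cycle).** Let $h$ be a small absolute constant with $h^{-2}$ an integer. Put $\phi=\pi/12$, $B_1=2(H+h^{-4})$, and
$$w'=\sqrt{1-(\operatorname{Im}w)^2}+i\operatorname{Im}w,\qquad\theta=\arg(a/w').$$
Let $\mathcal K\subset\mathbb R\times\mathbb C^3$ be the compact set defined by
$$|r|\le2h^{-2},\quad 1\le|a|\le B_1,\quad|b|\le B_1,\quad|\operatorname{Im}w|\le\tfrac23,\quad-2\le\operatorname{Re}w\le\tfrac12,\quad\tfrac\pi6\le\theta\le\tfrac\pi3.$$
Start from a state in $\mathcal K$ and denote its second coordinate by $a_0$. Choose $(n_1,n_2)=(2h^{-2},h^{-2})$ if $r\le0$, and $(h^{-2},2h^{-2})$ otherwise. Put
$$k=w'-w\in[\tfrac15,3],\qquad\mu_*=\tfrac12\Big(1+\frac{\tan\phi}{\tan\theta}\Big),\qquad\ell=\frac{\cos\theta}{\cos\phi}\in[\tfrac12,1],\qquad\varrho=\tfrac12n_1h\ell\ge\frac1{4h}.$$
The table lists the limiting state after each operation, including realignment. The sign $\approx$ means equality up to a complex factor $1+O(h^2)$, with an absolute implied constant.

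| Row | Operation | $a$ | $w$ | $b$ |
|---|---|---|---|---|
| 1 | Flatten$(k)$ | $0$ | $1$ | $-\lvert a_0\rvert e^{-i\theta}$ |
| 2 | Squeeze$(2h/\lvert a_0\rvert)$ | $-2he^{-i\theta}$ | $1$ | $-2he^{-i\theta}$ |
| 3 | Squeeze$(1/4)$ | $-he^{-i\theta}$ | $\approx1$ | $\approx he^{i\theta}$ |
| 4 | Squeeze$(\mu_*)$ | $\approx2i\mu_*h\sin\theta$ | $\approx1$ | $\approx h\ell e^{i\phi}$ |
| 5 | Squeeze$(1)$, $n_1$ times | $\approx2\varrho e^{i\phi}$ | $\approx1$ | $\approx h\ell e^{i\phi}$ |
| 6 | Squeeze$(1/2)$ | $\approx\varrho e^{i\phi}$ | $\approx-e^{2i\phi}$ | $\approx\varrho e^{i\phi}$ |
| 7 | Squeeze$(1)$, $n_2$ times | $\approx(n_2+1)\varrho e^{i\phi}$ | $\approx-e^{2i\phi}$ | $\approx\varrho e^{i\phi}$ |

Rows 2, 5 and 7 need no realignment. The others are checked as follows.

- In row 1, the pair $(w',-a_0)$ is conjugated and multiplied by $w'$.
- In row 3, the pair $(1,he^{-i\theta})$ is conjugated and rotated by an angle $O(h^2)$.
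- In row 4, the new $b$ is $\approx h(\cos\theta+i(2\mu_*-1)\sin\theta)=h\ell e^{i\phi}$. There is no conjugation, and the rotation angle is $O(h^2)$.
- In row 6, the pair is $\approx(1,-\varrho e^{i\phi})$ and is conjugated. Then $w+\bar ab\approx-\varrho^2e^{-2i\phi}$, so the pair is multiplied by $\approx-e^{2i\phi}$. This step reverses the horizontal momentum.

For small $h$, all steps are nondegenerate. The cycle has length $n=3h^{-2}+5$, and $|a|\le h^{-4}$ after each step.

At the end, $w=-\frac{\sqrt3}2-\frac i2+O(h^2)$. Hence the new $w'$ is $\approx e^{-i\pi/6}$, and the new $\theta$ is $\pi/4+O(h^2)$. Also $\operatorname{Im}a\ge3$ and $|b|\le h^{-4}$. The real part of $r$ has changed by $n_1-\frac{\sqrt3}2n_2+O(1)$, so the choice of $(n_1,n_2)$ gives $|\operatorname{Re}r|\le\frac32h^{-2}$. After replacing $r$ by $\operatorname{Re}r$, the final state therefore lies in a fixed compact subset of the interior of $\mathcal K$.

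**Step 4 (return to the exact system).** Equation (4) is invariant under multiplying all rows by one unit complex number. We may therefore make $X^{\rm h}$ positive at the start of each cycle. As $\varepsilon\to0$, this normalization replaces $r$ by $\operatorname{Re}r$.

Fix $h$, then $H$. By compactness and Step 2, for sufficiently small $\varepsilon$ the exact cycle with the same controls maps aligned states in $\mathcal K$ into $\mathcal K$, uniformly over $\alpha_t\le\varepsilon^3$. Fix such an $\varepsilon$ and repeat the cycle forever.

The states are bounded, and $\mu,\lambda$ are bounded below. So (7) and (8) give assertion 1. Since $\det X=\varepsilon(\operatorname{Im}a+O(\varepsilon^2))$, we have $\det X\le2h^{-4}\varepsilon$ after every step, and $\det X\ge2\varepsilon$ at the ends of cycles. At those times $\det(\alpha_tZ_t)$ is bounded below, so $\det Z_t\ge2\varepsilon$ once $c_1$ is small.

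Take $E=(1,\varepsilon H(1+i))$. Then $\det E=H\varepsilon$, and $(0,H(1+i),0,0)$ is interior to $\mathcal K$. For small $c_1$, the normalized initial state thus lies in $\mathcal K$.

**Step 5 (higher dimensions).** Use $E\oplus I_{d-2}$ and run the planar construction in the first block. Hold the scalar block $\beta$ of $X_t$ constant. If $\beta'>0$ is the current scalar block of $Z$, this requires the compression
$$\alpha(\beta'/\beta-1)+\pi_t/\beta^2,$$
which is bounded, and nonnegative for small $c_1$. The next scalar block of $Z$ is $\beta$. For small $c_1$ we also have $\beta^{d-2}\in[\frac12,2]$. The lemma follows with $C_0=4h^{-4}$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 5: No Uniform Rate

We will use an elementary averaging estimate. Suppose that $v_r=(1-\alpha_{r-1})v_{r-1}+\alpha_{r-1}\bar v_r$, and that $v_0$ and all $\bar v_r$ with $r\le\max(s,t)$ have norm at most $K$. Then $\|v_r\|\le K$ and $\|v_r-v_{r-1}\|\le6K/r$, so
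$$\|v_s-v_t\|\le CK\vartheta(s,t).\tag{9}$$

**Step 1 (parameters).** We may assume $\kappa\le1/(100d)$. Put $q=11/10$ and $c_0=1-q/3$. Fix an integer $Q\ge\max(2,C_0)$, and apply Lemma 4 with $H=C_0(Q^q/c_0)^d$.

Let $T_1$ be a large multiple of $n$. Below, $c,C>0$ depend only on $d$ and $\kappa$, and **not on $T_1$ or $N$**. Set
$$T_j=T_1Q^{j-1},\qquad t_j=T_j^{3/5},\qquad\delta_j=T_j^{-q},$$
$$L_j=T_j^{(q+\kappa)/(d+2)},\qquad m_j=L_j^d,\qquad\Pi_j=T_j^{3(d-1)\kappa}.$$
Choose $J\ge1$ with $T_{J+1}\ge N$. Comparing exponents gives
$$m_jL_j^2\delta_j=T_j^\kappa,\qquad\delta_j\le T_j^{-1-3\kappa},\qquad m_jL_j^2\Pi_j^2\le T_j^{-\kappa}t_j^{2-\kappa},\qquad\Pi_j(t_j/T_j)^3=o(\delta_j).\tag{10}$$
Here and below, $o(\cdot)$ refers to $T_1\to\infty$, uniformly in $j$. Let
$$P_j=[\operatorname{diag}(\Pi_j,T_j^{-3\kappa},\dots,T_j^{-3\kappa})]_E.$$
This is a block matrix of determinant one. The matrix $\Sigma_j=EP_j^{-1}$ is symmetric positive definite with norm at most $CT_j^{3\kappa}$. Thus $t_j^{-q}\Sigma_j\preceq I$ for large $T_1$.

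**Step 2 (the ellipsoids).** For $1\le j\le J$, ellipsoid $j$ has mass $m_j$ and shapes $(L_jX_{t,j},L_jZ_{t,j})$. We define $X_t=X_{t,j}$ and $Z_t=Z_{t,j}$ in three phases.

*Contraction, $t\le T_j$.* Start from $X_0=Z_0=P_j$. With $\chi_t=\min\{1,(2-t/t_j)_+\}$, set
$$Z_t=\chi_tP_j+(1-\chi_t)c_0t^{-q}E,\qquad X_t=(1-\alpha_{t-1})X_{t-1}+\alpha_{t-1}Z_t.$$
The matrices $Z_tP_j^{-1}$ and $X_tP_j^{-1}$ are positive definite polynomials in $\Sigma_j$, and the former are nonincreasing in $t$. So this is a shape sequence with $\pi_t=0$ and
$$A_t=\alpha_{t-1}(Z_{t-1}-Z_t)X_t^{-1}\succeq0.$$
We have $A_t=0$ for $t\le t_j$, and throughout this phase
$$\|Z_t\|\le C\Pi_j,\qquad\|A_tX_t\|\le C\Pi_j/t^2,\qquad\sum_{t\le T_j}\|A_tX_t\|/\alpha_{t-1}\le C\Pi_j.\tag{11}$$
For $t>t_j$ we have $X_tP_j^{-1}\succeq Z_tP_j^{-1}\succeq c_0t^{-q}\Sigma_j$. Therefore
$$\det X_t\ge\min\{1,(c_0t^{-q})^dH\varepsilon\}.\tag{12}$$
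Solving the recursion gives
$$X_t=\sum_{r=1}^t\frac{3r(r+1)}{t(t+1)(t+2)}Z_r.$$
In this sum, the coefficient of $P_j$ is at most $\min\{1,C(t_j/t)^3\}$. The coefficient of $E$ is at most $C\max(t,t_j)^{-q}$. At $t=T_j$ it equals $(1+o(1))\delta_j$, because $3c_0/(3-q)=1$. In particular, the vertical rows satisfy
$$\|X_t^{\rm vert}\|\le CT_j^{-3\kappa}\qquad(t\le T_j).\tag{13}$$
By (10), $X_{T_j}/\delta_j=E+o(1)$. Also $Z_{T_j}/\delta_j=c_0E$.

*Trapping, $T_j<t\le T_{j+1}$.* For large $T_1$, Lemma 4 applies to $(X_{T_j},Z_{T_j})/\delta_j$. Follow the sequence it provides, scaled by $\delta_j$.

*Free motion, $t>T_{j+1}$.* Set $A_t=0$ and $\pi_t=0$. Then $Z_t$ is constant, with norm at most $C\delta_jT_j$, and $X_t$ moves toward it along a segment at speed at most $C\delta_j$. Since $n$ divides $T_{j+1}-T_j$, Lemma 4(3) and concavity of $\det^{1/d}$ give $\det X_t\ge\varepsilon\delta_j^d$.

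Together, the three phases give
$$\|X_{s,j}\|\le C\delta_j\min\{1+(s-T_{j+1})_+,\ T_j\}\qquad(s\ge T_j/2).\tag{14}$$

**Step 3 (balls, pushes and the minimizer).** For now, each cluster lives in its own copy of $\mathbb R^d$ and starts centered at the origin. Add $N+3$ balls of mass one, with $X_t=Z_t=I$ and no compression or pressure.

The $e_2$-coordinates of $N+2$ of these balls follow Lemma 9. The last ball, the *starter*, receives the push $T_1^{-2}e_2$ for $t\le T_1$ and none afterward. By (3), its $e_2$-coordinate stays in $[0,1]$. Let $\rho^*$ be $x_0$ with the starter translated by $T_1^3e_2$. Then $\mathcal S(\rho^*)=1$.

Condition (R2) holds. Ellipsoid $j$ has density $1/(|B|\det X_{t,j})$, and while it is trapped, $\det X_{t,j}\le C_0\varepsilon\delta_j^d<1$. The balls have determinant one. Earlier ellipsoids have determinant at least $Q^{qd}\varepsilon\delta_j^d$. Later ones have determinant at least $C_0\varepsilon\delta_j^d$, by (12) and the choice of $H$.

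For ellipsoid $j$, define
$$\psi_{t,j}(\xi)=\max_{\xi'\in L_jX_{t,j}B}\Big\{\langle A_{t,j}\xi',\xi\rangle-\tfrac12\langle A_{t,j}\xi',\xi'\rangle\Big\}.\tag{15}$$
This function is convex and nonnegative, and equals $\frac12\langle A_{t,j}\xi,\xi\rangle$ on $L_jX_{t,j}B$. Its Lipschitz constant is at most $L_j\|A_{t,j}X_{t,j}\|$. For $t>T_j$ it does not depend on $\xi_1$.

Let $\ell_{t,j}=L_j\|A_{t,j}X_{t,j}\|$ for $t\le T_j$, and $\ell_{t,j}=0$ afterward. Give ellipsoid $j$ the push
$$p_{t,j}=-\Big(\ell_{t,j}+2\sum_{l>j}\ell_{t,l}\Big)e_1.$$
The local potential of any cluster $i$ is
$$V_{t,i}(\xi)=\psi_{t,i}(\xi-u_{t,i})-\langle p_{t,i},\xi\rangle,$$
with $\psi=0$ for balls. Its gradient on the cluster is $g_t$. Its horizontal slopes are zero for balls, and for ellipsoid $j$ they lie in
$$\Big[2\sum_{l>j}\ell_{t,l},\ 2\sum_{l\ge j}\ell_{t,l}\Big].\tag{16}$$

**Step 4 (the interpolation inequalities).** We evaluate (5) with $\mathcal V_t$ equal to the sum of the local potential energies, and with $\mathcal S$ computed from the densest cluster. Step 5 realizes these values in a single copy of $\mathbb R^d$. Fix $1\le t\le N$ and $0\le s\le N$ with $s\ne t$. There are four contributions.

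*The clock.* It contributes at most $\Phi_s-\Phi_t-\Delta(s,t)$ to $F_t(x_s)$, and at most $\Phi_0\le C$ to $F_t(\rho^*)$.

*The starter.* It contributes only when $t\le T_1$. Its contribution is at most $T_1^{-2}\le T_1^{-\kappa}\Delta(s,t)$ at $x_s$, and at most $1-T_1$ at $\rho^*$.

*The trapped ellipsoid.* Suppose $T_j<t\le T_{j+1}$. Lemma 4 and (10) give $\tau_t\asymp T_j^\kappa\delta_j$ and $\mathcal S(x_t)\le C\delta_j$. The function $\psi_{t,j}$ is $CL_j\delta_j$-Lipschitz and depends only on the vertical coordinates, in which the center never moves. Hence $\psi_{t,j}$ and the pressure term together contribute at most
$$CT_j^\kappa\big(\|X_{s,j}^{\rm vert}\|+\delta_j\big)$$
to $F_t(x_s)$.

If $s\ge T_j/2$, then (14) and (10) bound this by $CT_j^{-1-2\kappa}\min(|s-t|,t)$. If $s<T_j/2$, then (13) bounds it by $CT_j^{-2\kappa}$, while $\Delta(s,t)\ge t^{-\kappa}/2$. Since $t\le QT_j$, both bounds are at most $CT_1^{-\kappa}\Delta(s,t)$. At $\rho^*$, the same two terms contribute at most
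$$C-\tau_t/\mathcal S(x_t)\le C-cT_j^\kappa.$$

*The contracting ellipsoids.* For each $j$ with $t_j<t\le T_j$, group $\psi_{t,j}$ with all the linear terms containing $\ell_{t,j}$. The group acts on the ellipsoids $l\le j$, through functions that are $2\ell_{t,j}$-Lipschitz and nondecreasing in $\xi_1$. Its contribution to $F_t(x_s)$ is therefore at most
$$2\ell_{t,j}\Big(m_jL_j\|X_{s,j}-X_{t,j}\|+\sum_{l\le j}m_l\,\langle u_{s,l}-u_{t,l},e_1\rangle_+\Big).\tag{17}$$

We have $\|X_{s,j}-X_{t,j}\|\le C\Pi_j\vartheta(s,t)$. For $s\le T_j$, this follows from (9) and (11). For $s>T_j$, pass through time $T_j$ and use (14), which gives
$$\|X_{s,j}\|+\|X_{T_j,j}\|\le C\delta_j\min(s-t,T_j)\le C\vartheta(s,t).$$

The centers of the ellipsoids move only to the left, so the sum in (17) vanishes for $s>t$. Let $*$ be the largest index $j\le J$ with $t_j<t$. By (3) and (11), up to time $t$ every $\bar u_{r,l}$ has norm at most $C\sum_{i\le*}L_i\Pi_i\le CL_*\Pi_*$. So for $s<t$, (9) gives $|u_{s,l}-u_{t,l}|\le CL_*\Pi_*\vartheta(s,t)$.

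Finally, $\ell_{t,j}\le CL_j\Pi_j/t^2$, and the sums over indices are geometric. By (10), all the groups together contribute at most
$$Cm_*L_*^2\Pi_*^2\,t^{-2}\vartheta(s,t)\le CT_1^{-\kappa}\Delta(s,t).$$
Their contribution at $\rho^*$ equals that at $x_0$, and so is at most $C$.

Now fix $T_1$ large, depending only on $d$ and $\kappa$, and put $f_t=1+\Phi_t$. At every time $t\le N$, either the starter is pushed or some ellipsoid is trapped. Summing the four contributions gives
$$F_t(x_s)\le f_s-f_t-\tfrac12\Delta(s,t),\qquad F_t(\rho^*)\le C-cT_1^\kappa<-f_t.\tag{18}$$

**Step 5 (one space and one potential).** Order the clusters with the balls first, followed by ellipsoids $J,J-1,\dots,1$. Relabel them $i=1,2,\dots$ in this order. By (16), their intervals of horizontal slopes are weakly increasing in $i$.

Add $-\eta ie_1$ to every push of cluster $i$, and update its centers and local potentials accordingly. The shapes do not change. For small $\eta>0$, the finitely many strict inequalities in (6) supplied by (18) persist by continuity. The slope intervals are now disjoint.

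Choose $\theta_{t,i}$ strictly between the intervals of clusters $i$ and $i+1$. Translate cluster $i$ by $\Lambda ie_1$, also in $\rho^*$, and define
$$V_t(\xi)=\max_i\Big\{V_{t,i}(\xi-\Lambda ie_1)+\Lambda\sum_{l<i}\theta_{t,l}\Big\}.$$
This function is convex and Lipschitz. On a ball of fixed radius around $\Lambda ie_1$, the slope bounds show that term $i$ exceeds every other term by at least $a\Lambda-b$, with $a>0$ and $b$ independent of $\Lambda$. For large $\Lambda$, therefore, $V_t$ agrees near each cluster with its local potential plus a constant. These constants cancel in (5), because $x_s$ and $\rho^*$ give each cluster the same mass.

Conditions (R1)–(R3) and (6) now hold with $\mathcal V_t(\rho)=\int V_t\,d\rho$. Lemma 8 gives $G(x_t)-G(\rho^*)=f_t\ge1$. Optimal plans to $\rho^*$ also preserve clusters when $\Lambda$ is large. Hence $W_2(x_0,\rho^*)=T_1^3$, and the clock gives
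$$W_2(x_t,\rho^*),\ W_2(z_t,\rho^*)\ge ct^{1-\kappa/2}.$$
Since $T_1$ does not depend on $N$, rescaling proves the theorem. ∎

### B.2 Proof of Theorem 7: Bounded Variance

All constants in this proof are absolute. Apply the planar case of Lemma 4 with $H=1$, and fix $T$ with $\alpha_T(1+\|E\|)\le c_1$. Keep $X_t=Z_t=E$ with zero controls until time $T$, and follow the lemma afterward.

Use a single cluster of mass one in dimension $d=2(N+2)$. Its shapes are $X_t\otimes I_{N+2}$ and $Z_t\otimes I_{N+2}$, its compressions are $A_t\otimes I_{N+2}$, and its pressures are $\pi_t$. This is again a shape sequence.

Start the center at zero. In the first $N+2$ coordinates, use $K_1$ times the pushes of Lemma 9 with $\kappa=-1$. Add the push $e_d$ for $t\le T$, which moves the last coordinate by a bounded amount. Define $\psi_t$ as in (15) for this cluster. Writing $\bar\rho$ for the mean of $\rho$, put
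$$\mathcal V_t(\rho)=\int\psi_t(\xi-\bar\rho)\,d\rho(\xi)-\langle p_t,\bar\rho\rangle.$$
This functional is continuous and totally convex. It satisfies (R3), because $\nabla\psi_t(\cdot-u_t)$ has mean zero under $x_t$. Conditions (R1) and (R2) are trivial.

By Lemma 4, the terms of $F_t(x_s)$ other than the clock are at most a constant independent of $K_1$. Here $\Delta(s,t)\ge1$ for $s\ne t$. So for a large constant $K_1$, the first inequality of (6) holds with
$$f_t=N+K_1^2\Phi_t\le CN.$$
Now take
$$\rho^*=U\big(K_2Ne_d,\ \operatorname{diag}(K_2^2N,\,N)\otimes I_{N+2}\big),$$
for which $\mathcal S(\rho^*)=K_2N$. Since $A_te_1=0$, the function $\psi_t$ does not depend on the long axes of this ellipsoid. Thus $\psi_t$ and the clock contribute at most $CN$ to $F_t(\rho^*)$, with $C$ independent of $K_2$. The push $e_d$ for $t\le T$, or the pressure for $t>T$, contributes at most $C-cK_2N$. A large constant $K_2$ gives the second inequality of (6).

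Lemma 8 yields $G(x_N)-G(\rho^*)\ge N$. Both $x_0$ and $\rho^*$ are supported in a ball of radius $CN$ about the origin, so their distance and the standard deviation of $\rho^*$ are $O(N)$. Rescaling gives the claim. ∎

## C Proof of Theorem 6: Upper Bounds

**Step 1 (two valid inequalities).** Let $T=T_{y_t}^{x_{t+1}}$. Comparing $x_{t+1}$ with points of the generalized geodesic toward $\rho$ with base $y_t$ gives
$$G(\rho)\ge G(x_{t+1})+\langle\mathrm{Id}-T,\ T_{y_t}^\rho-T\rangle_{y_t}.$$
Work in $L^2(z_t)$, and put
$$D_t=G(x_t)-G(\rho^*),\qquad g=\mathsf Y_t-\mathsf X_t^+,\qquad\mathsf P=T_{y_t}^{\rho^*}\circ\mathsf Y_t.$$
The pair $(\mathsf Y_t,\mathsf X_t)$ is an optimal coupling, because $y_t$ lies on the geodesic from $z_t$ to $x_t$. Hence
$$D_{t+1}\le D_t+\langle g,\mathsf X_t^+-\mathsf X_t\rangle,\qquad D_{t+1}\le\langle g,\mathsf X_t^+-\mathsf P\rangle.\tag{19}$$
We use the first inequality only for $t\ge1$.

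**Step 2 (energy).** At $t=0$, the second inequality gives $D_1\le R\|g\|-\|g\|^2\le R^2/4$. Since $D_1\ge0$, it also gives
$$W_2(x_1,\rho^*)\le\|\mathsf X_0^+-\mathsf P\|\le\|\mathsf Y_0-\mathsf P\|\le R.$$
Put $v_t=\|\mathsf Y_t-\mathsf X_t\|=\alpha_tW_2(x_t,z_t)$. The first inequality of (19) implies
$$D_{t+1}+\tfrac12\|\mathsf X_t^+-\mathsf X_t\|^2\le D_t+\tfrac12v_t^2.$$
Moreover,
$$v_{t+1}\le\alpha_{t+1}\|\mathsf Z_t^+-\mathsf X_t^+\|=\tfrac t{t+4}\|\mathsf X_t^+-\mathsf X_t\|.$$
So $v_1=0$, and $D_t+\frac12v_t^2\le R^2/4$ for all $t\ge1$. It follows that $W_2(x_t,x_{t+1})\le R$ and $W_2(x_t,z_t)\le R(t+3)/3$. The triangle inequality gives both distance bounds.

**Step 3 (the variance bound).** Combine the inequalities (19) with weights $1-\alpha_t$ and $\alpha_t$. Since $g=\alpha_t(\mathrm{Id}-\mathsf Z_t^+)$,
$$\frac{(t+3)^2}9D_{t+1}-\frac{t(t+3)}9D_t\le\langle\mathrm{Id}-\mathsf Z_t^+,\ \mathsf Z_t^+-\mathsf P\rangle,\tag{20}$$
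where the $D_t$ term is absent at $t=0$.

Translate so that $\rho^*$ has mean zero. Then $\|\mathsf P\|=\sigma$. With $a=\|\mathrm{Id}-\mathsf Z_t^+\|$, the right side of (20) is at most
$$\tfrac12\int|\xi|^2dz_t-\tfrac12\int|\xi|^2dz_{t+1}-\tfrac12a^2+\sigma a.$$
Use $\sigma a-a^2/2\le\sigma^2/2$ and $t(t+3)\le(t+2)^2$, and sum over time. This gives
$$D_t\le\frac{9\big((R+\sigma)^2+t\sigma^2\big)}{2(t+2)^2}\le\frac{9R^2}{(t+2)^2}+\frac{9\sigma^2}{2(t+2)}.$$

**Step 4 (dimension one).** If $d=1$, then $\mathsf P$ is a composition of nondecreasing maps, so it is the optimal map from $z_t$ to $\rho^*$. The right side of (20) is then at most
$$\tfrac12\|\mathrm{Id}-\mathsf P\|^2-\tfrac12\|\mathsf Z_t^+-\mathsf P\|^2\le\tfrac12W_2^2(z_t,\rho^*)-\tfrac12W_2^2(z_{t+1},\rho^*).$$
Summing, as in the Lyapunov argument of [3], proves (1). ∎
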